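# The degree of ill–posedness under general noise: when it determines the accuracy

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For Gaussian white noise and source sets in Hilbert space, Mathé expressed the minimax error of a linear inverse problem through its degree of ill–posedness. We define this degree for general noise and general norms, and determine the range of validity of his formula. The formula holds up to constants, for every operator and every noise level, under two conditions: the norms are UMD, and the relative entropy of a shift of the noise is dominated by its Cramér transform. For i.i.d. symmetric unimodal noise with bounded density and finite variance, both conditions are also necessary.

## 1. Introduction

Let $V$ and $X$ be real separable Banach spaces. The norm of $V$ measures smoothness, and that of $X$ measures the error. They are linked by a compact linear operator $S\colon V\to X$, typically an embedding. We want to recover $Sx$ from the sequence

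$$y_\delta=Ax+\delta\xi . \tag{1.1}$$

Here $A\colon V\to\mathbb R^{\mathbb N}$ is linear with continuous coordinates. The noise $\xi=(\xi_j)$ has a known law, which is invariant under $\xi\mapsto-\xi$. Its coordinates may be dependent. The best possible accuracy is

$$e(R,\delta):=\inf_f\ \sup_{\|x\|\le R}\big(\mathbf E\|Sx-f(y_\delta)\|^2\big)^{1/2},$$

where $f$ ranges over the Borel maps into $X$.

**Previous approaches.** Mathé [13], following Nussbaum and Pereverzev [16], treats a compact operator between Hilbert spaces, Gaussian white noise, and $V=X_\varphi$, the range of $\varphi(A^*A)$. Let $s_k$ be the eigenvalues of $A^*A$. He finds the degree of ill–posedness $\alpha_0(t)=(\sum_{s_k\ge t}1/s_k)^{1/2}$, and with $\Theta_0=\varphi/\alpha_0$ he proves, under growth conditions,

$$e(R,\delta)\asymp R\,\varphi\big(\Theta_0^{-1}(\delta/R)\big). \tag{1.2}$$

Ding and Mathé [3] removed the growth conditions, using the hyperrectangle method of [5].

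The order of the error is also known for non-commuting ellipsoids with quadratic loss [17], for linear functionals on convex classes [4], and for convex classes with direct observations and Euclidean loss [15]. Juditsky and Nemirovski [9, 10] obtain it up to logarithms for general operators and certain quadratically described classes and norms. Treating the noise as bounded in a weak norm is an established route to upper bounds, see [2, 10, 22].

The matching lower bounds in these works rest on Gaussian noise. The idea behind the degree of ill–posedness, however, makes sense for any noise and any norms. This leaves two questions.

– For which noise does the degree determine the accuracy?

– In which spaces does it do so?

Section 2 defines the degree $\alpha$ and the function $\Theta(t)=t/\alpha(t)$. In Section 3 we prove

$$e(R,\delta)\asymp R\,\Theta^{-1}(\delta/R)$$

for *regular* noise in *UMD spaces*, uniformly in $A$, $S$, $R$ and $\delta$ (Theorem 1). We then show that these two properties characterize the validity of the formula (Theorem 2). Section 4 recovers (1.2) and shows that the degree depends on more than the covariance of the noise.

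## 2. The degree of ill–posedness under general noise

We write $\|\cdot\|_q$ for the $L_q$-norm of a random vector, $|\cdot|$ for Euclidean norms, and $I(\cdot\,;\cdot)$ for mutual information. Throughout, $r:=3/2$.

### 2.1. UMD spaces

A Banach space is *UMD* with constant $\beta$ if $\|\sum\epsilon_nd_n\|_2\le\beta\|\sum d_n\|_2$ for all finite martingale difference sequences and all signs $\epsilon_n$. Hilbert spaces are UMD. So are the Lebesgue, Sobolev, Besov and Schatten spaces with exponents in $(1,\infty)$.

The following results can be found in [8, Chapters 4 and 7]. Part (b) is due to McConnell [14] and Hitczenko, and part (c) to Bourgain. Part (d) follows from non-trivial type by symmetrization.

**Fact 1.** *Let $W$ be UMD. Then $W$ is reflexive and $L_4(0,1;W)$ is UMD. There are $C,\kappa>0$, depending only on the UMD constant, such that the following hold for $W$-valued random variables and $q\in\{r,2\}$.*

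*(a) $\|\sum\epsilon_nd_n\|_q\le C\|\sum d_n\|_q$ for martingale differences $d_n$ and signs $\epsilon_n$.*

*(b) $\|\sum d_n'\|_q\le C\|\sum d_n\|_q$ for tangent martingale difference sequences, that is, when $d_n$ and $d_n'$ have the same conditional law given the past of a common filtration.*

*(c) $\|\sum\varepsilon_n\mathbf E[f_n|\mathcal B_n]\|_q\le C\|\sum\varepsilon_nf_n\|_q$ for a monotone sequence of $\sigma$-fields $\mathcal B_n$ and independent random signs $\varepsilon_n$, independent of everything else.*

*(d) $\|J^{-1}\sum_{i\le J}\zeta_i-\mathbf E\zeta_1\|_q\le CJ^{-\kappa}\|\zeta_1\|_q$ for i.i.d. $\zeta_i$.*

*Conversely, a space is UMD if (a) holds with $q=4$ for all differences of the form $d_n=\varepsilon_nv_n(\varepsilon_1,\dots,\varepsilon_{n-1})$.*

### 2.2. Regular noise

For finitely supported $w$ and for $y\in\mathbb R^{\mathbb N}$ put

$$\Lambda(w):=\log\mathbf Ee^{\langle w,\xi\rangle},\qquad \Lambda^*(y):=\sup_w\big(\langle w,y\rangle-\Lambda(w)\big),\qquad \mathcal K(y):=\mathrm{KL}(\xi+y\,\|\,\xi),$$

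where KL is the relative entropy of the laws. All three functions take values in $[0,\infty]$. The Cramér transform $\Lambda^*$ is even and convex, and it vanishes at $0$.

**Definition 1.** *The noise is* regular *with constant $K\ge1$ if*

$$\mathcal K(y)\le\Lambda^*(Ky)\qquad\text{for all }y. \tag{2.1}$$

Roughly, a shift which the noise can imitate must also be hard to detect. Every centered Gaussian sequence is regular with $K=1$, because both sides equal half the squared Cameron–Martin norm. For independent coordinates both sides are additive, so (2.1) can be checked coordinatewise.

### 2.3. The degree and its dual description

Let $\mathcal P$ be the set of seminorms on $\mathbb R^{\mathbb N}$ which depend on finitely many coordinates.

**Definition 2.** *The* degree of ill–posedness *of (1.1) at $t>0$ is*

$$\alpha(t):=\inf\big\{\|p(\xi)\|_2:\ p\in\mathcal P,\ \ \|Sx\|\le t\|x\|+p(Ax)\ \text{ for all }x\in V\big\}. \tag{2.2}$$

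*We put $\Theta(t):=t/\alpha(t)$ and $\Theta^{-1}(s):=\inf\{t>0:\ s\,\alpha(t)\le t\}$.*

The substitution $x=Rx'$ turns (1.1) into a problem with $R=\delta=1$ and operator $(R/\delta)A$. This divides the error by $R$ and multiplies the degree by $\delta/R$. **In all proofs we therefore take $R=\delta=1$**, and we write $e:=e(1,1)$.

Jensen's inequality gives a simple lower bound for $\alpha$. Suppose that $z$ is finitely valued, $\|z\|\le1$, $\|Sz\|\ge\beta$, and $\mathbf E[\xi|z]=bAz$ for some $b>0$. Then

$$\alpha(t)\ge b(\beta-t),\qquad\text{hence}\qquad\Theta^{-1}(1)\ge\frac{b\beta}{1+b}. \tag{2.3}$$

For a bound in the other direction, let $\mathcal Z$ be the class of random elements $Z$ of the unit ball $B\subset V$ with $\mathbf Ee^{\langle w,AZ\rangle}\le e^{\Lambda(w)}$ for all $w$. Set

$$\sigma:=\sup_{Z\in\mathcal Z}\|SZ\|_r .$$

**Proposition 1.** *If $V$ is reflexive, then $\Theta^{-1}(1)\le3\sigma$. Moreover, $\|SZ\|_2\le3\sigma$ for all $Z\in\mathcal Z$.*

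*Proof.* Consider the convex cone of finite sums $G=\sum_i\lambda_i(\cosh\langle w_i,\cdot\rangle-1)$ with $\lambda_i\ge0$ and $\Lambda(w_i)<\infty$. For a probability $\mu$ on the weakly compact ball $B$ let

$$\Phi(\mu,G):=\int\big(\|Sx\|^r-G(Ax)\big)\,d\mu(x)+\mathbf EG(\xi).$$

This is affine in each variable. It is continuous in $\mu$, since $S$ is compact.

We have $\inf_G\Phi(\mu,G)=-\infty$ unless the symmetrization of $\mu$ is the law of an element of $\mathcal Z$. In that case the infimum is at most $\sigma^r$. Fix $\tau>\sigma$. The minimax theorem [7] provides $G$ with

$$\|Sx\|^r+\mathbf EG(\xi)\le\tau^r+G(Ax),\qquad x\in B. \tag{2.4}$$

Taking $x=0$ gives $\mathbf EG(\xi)\le\tau^r$.

Let $p\in\mathcal P$ be the gauge of $\{G\le\tau^r\}$. Since $G(sy)\ge s^2G(y)$ for $s\ge1$, we have

$$\max(1,p)^2\le1+G/\tau^r .$$

Thus $\mathbf Ep(\xi)^2\le2$. For $Z\in\mathcal Z$ we have $\mathbf EG(AZ)\le\mathbf EG(\xi)$, so also $\mathbf E\max(1,p(AZ))^2\le2$.

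By (2.4) and homogeneity, $\|Sx\|\le2^{1/r}\tau\max(\|x\|,p(Ax))$ on $V$. Since $2^{1/r}\sqrt2<3$, this yields $\alpha(3\tau)\le3\tau$ and $\|SZ\|_2\le3\tau$. Now let $\tau\downarrow\sigma$. □

## 3. Relation to the minimax error

### 3.1. Regular noise in UMD spaces

*Upper bound: Minimum distance.* We use the estimator of Nemirovski, see [10]. It requires no assumption on the noise or the spaces.

**Proposition 2.** $e(R,\delta)\le4R\,\Theta^{-1}(\delta/R)$.

*Proof.* Let $\alpha(t)\le t$, let $p$ be admissible in (2.2), and let $\eta>0$. From a dense sequence in $B$ take the first element $\hat x$ which minimizes $p(y_1-A\hat x)$ to within $\eta$. For $x\in B$ we get $p(A(\hat x-x))\le2p(\xi)+\eta$, so

$$\|S\hat x-Sx\|\le2t+2p(\xi)+\eta .$$

Hence $e\le2t+2\alpha(t)\le4t$. □

*Lower bound: Reduction to independent scales.*

**Proposition 3.** *Let $V$ and $X$ be UMD, and let the noise be regular with constant $K$. Then $e\ge c_0\sigma/K$, where $c_0>0$ depends only on the two UMD constants.*

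An extremal $Z\in\mathcal Z$ need not be a difficult prior, because its fine details may reveal its coarse ones. We therefore split $Z$ into scales and resample the scales independently.

The splitting uses information budgets that double from one scale to the next. This idea comes from generic chaining [20], and information-theoretic versions appear in [1, 11]. The entropy bound in part (i) below is the one used in [19]. We write $U_{\le n}=(U_0,\dots,U_n)$, and similarly $U_{<n}$.

**Lemma 1.** *Let $Z\in\mathcal Z$ be centered and finitely valued, with $\sigma_0:=\|SZ\|_r>0$. There are $\theta>0$ and a finitely valued $U=(U_0,\dots,U_L)$ with $U_L=Z$ such that the differences*

$$d_n:=\mathbf E[Z|U_{\le n}]-\mathbf E[Z|U_{<n}],\qquad1\le n\le L,$$

*have the following properties.*

*(i) $\mathbf E\Lambda^*(Ad_n/2)\le2\theta2^n$.*

*(ii) Let $H_1,\dots,H_L$ be finitely valued and conditionally independent given $U$. Suppose that the conditional law of $H_n$ depends only on $U_{\le n}$, and that $I(U_n;H_n|U_{<n})\le\theta2^n/8$. Then*

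$$\Big\|\sum_nS\big(d_n-\mathbf E[d_n|U_{<n},H_n]\big)\Big\|_r\ge\sigma_0/2 .$$

*Proof.* Choose an $X^*$-valued function $g$ of $Z$ with $\|g\|_3=1$ and $\mathbf E\langle g,SZ\rangle=\sigma_0$. For a variable $T$, jointly distributed with $Z$, put

$$\Pi(T):=\mathbf E\big\langle g,S\,\mathbf E[Z|T]\big\rangle .$$

Then $|\Pi(T)|\le\sigma_0$. Pinsker's inequality also gives $|\Pi(T)|\le\|g\|_\infty\|S\|\sqrt{2I(Z;T)}$. Fix $\theta$ so small that $I(Z;T)\le2\theta$ implies $|\Pi(T)|\le\sigma_0/8$. Then fix $L\ge1$ such that $\theta2^L$ exceeds the entropy of $Z$.

Define

$$\Psi(\lambda):=\sup\sum_{n=0}^{L-1}\Pi(U_{\le n}),$$

where the supremum is over finitely valued $U_0,\dots,U_{L-1}$ with $I(Z;U_{\le n})\le\lambda\theta2^n$ for all $n$.

Delaying a sequence by one step, with a constant as its first term, halves $\lambda$ and loses only the last summand. Hence $\Psi(2)\le\Psi(1)+\sigma_0$. So some $\lambda\in\{1,\frac54,\frac32,\frac74\}$ satisfies

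$$\Psi(\lambda+\tfrac14)\le\Psi(\lambda)+\sigma_0/4 .$$

Take a sequence that attains $\Psi(\lambda)$ to within $\sigma_0/8$, and append $U_L=Z$. Then $I(Z;U_{\le n})\le2\theta2^n$ for $0\le n\le L$.

(i) Let $\mu$ be the law of $Z$. For any law $\nu$ on its support, the entropy inequality gives

$$\Big\langle w,\int Ax\,d\nu\Big\rangle\le\mathrm{KL}(\nu\|\mu)+\Lambda(w).$$

Applied to the conditional laws of $Z$, this shows $\mathbf E\Lambda^*(A\,\mathbf E[Z|U_{\le n}])\le I(Z;U_{\le n})$. Since $\Lambda^*$ is even and convex, (i) follows.

(ii) Put $\tilde U_n:=(U_n,H_{n+1})$ for $n<L$. Given $U_{\le n}$, the variables $H_1,\dots,H_n$ are independent of $(Z,H_{n+1})$. Therefore

$$I(Z;\tilde U_{\le n})\le I(Z;U_{\le n})+I(U_{n+1};H_{n+1}|U_{\le n})\le(\lambda+\tfrac14)\theta2^n .$$

For the same reason,

$$d_n-\mathbf E[d_n|U_{<n},H_n]=\mathbf E[Z|U_{\le n}]-\mathbf E[Z|\tilde U_{<n}].$$

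Pairing with $g$, we bound the norm in (ii) from below by

$$\sum_{n=1}^{L}\Pi(U_{\le n})-\sum_{n=0}^{L-1}\Pi(\tilde U_{\le n})\ \ge\ \Psi(\lambda)-\frac{\sigma_0}8+\sigma_0-\Pi(U_0)-\Psi(\lambda+\tfrac14)\ \ge\ \frac{\sigma_0}2 .\qquad\square$$

*Proof of Proposition 3.* In this proof $C$ denotes constants that depend only on the UMD constants. Assume $\sigma>0$. The class $\mathcal Z$ is stable under symmetrization and under conditional expectation. So it contains a centered, finitely valued $Z$ with $\sigma_0\ge\sigma/2$. Apply Lemma 1 to this $Z$. An integer $J\ge1$ and a number $c$ with

$$0<c\le\frac1{224\,JK} \tag{3.1}$$

will be chosen at the end.

*Step 1: The prior.* Given $U$, draw $U_1',\dots,U_L'$ independently, with $U_n'$ following the conditional law of $U_n$ given $U_{<n}$. Let $d_n'$ be $d_n$ evaluated at $(U_{<n},U_n')$. Given $U$, the $d_n'$ are independent and centered. With $\xi$ independent of $(U,U')$, put

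$$D_n:=\sum_{i\le n}d_i',\qquad D:=D_L,\qquad Y_n:=cAD_n+\xi,\qquad m_n:=\mathbf E[D_n|U,Y_n].$$

The sequences $(d_n)$ and $(d_n')$ are tangent. Fact 1(b) and Proposition 1 give

$$\|D\|_2\le C,\qquad\|SD_n\|_2\le\|SD\|_2\le C\sigma. \tag{3.2}$$

Let $D^*$ be a conditionally independent copy of $D$ given $(U,Y_L)$. Let $\Omega$ be the event that both $cD$ and $cD^*$ lie in $B$. The pairs $(D,Y_L)$ and $(D^*,Y_L)$ have the same law. Comparing both $cSD$ and $cSD^*$ with $f(Y_L)$, for an arbitrary estimator $f$, we obtain

$$\|1_\Omega S(D-D^*)\|_2\le2e/c .$$

By (3.2), $\mathbf P(\Omega^c)\le Cc^2$. Hölder's inequality on $\Omega^c$ now yields

$$\|S(D-m_L)\|_r\le\|S(D-D^*)\|_r\le2e/c+C\sigma c^{1/3}. \tag{3.3}$$

*Step 2: Separating the scales.* Reveal the $U_n'$ in decreasing order of $n$. Given $U$, the variables $U'_{>n}$ are independent of $(U'_{\le n},\xi)$, so

$$\mathbf E[D|U,Y_L,U'_{>n}]=D-D_n+m_n .$$

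Thus $\Delta_n:=d_n'+m_{n-1}-m_n$, with $m_0=0$, is a reversed martingale difference sequence with sum $D-m_L$.

Put $\bar m_n:=\mathbf E[m_n|U,U_n']$. The same conditional independence gives

$$\mathbf E[\Delta_n|U,U'_{\ge n}]=d_n'-\bar m_n .$$

Given $U$, the variables $d_n'-\bar m_n$ are independent and centered, so they too are martingale differences. Insert random signs by Fact 1(a), apply Fact 1(c), and remove the signs again. The result is

$$\Big\|S\Big(D-\sum_n\bar m_n\Big)\Big\|_r\le C\|S(D-m_L)\|_r. \tag{3.4}$$

*Step 3: Sampling.* We approximate $\sum\bar m_n$ by Maurey's empirical method [18]. For $0\le k<n$ consider the following experiment. First draw $\tilde Y$ from the conditional law of $Y_n$ given $(U,U_n')$. Then draw $\zeta$ from the conditional law of $d'_{n-k}$ given $U$ and $Y_n=\tilde Y$. Given $U$, the pair $(\tilde Y,\zeta)$ has the law of $(Y_n,d'_{n-k})$.

Perform this experiment $J_k:=\lceil J2^{k/2}\rceil$ times, with all experiments independent given $(U,U')$. Call the outcomes $\zeta_{n,k,i}$, and set

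$$H_n':=(\zeta_{n,k,i})_{k,i},\qquad\Xi_{k,i}:=\sum_{n=k+1}^L\zeta_{n,k,i},\qquad T:=\sum_{k=0}^{L-1}\frac1{J_k}\sum_{i\le J_k}\Xi_{k,i}.$$

By construction, $\mathbf E[T|U,U']=\sum_n\bar m_n$. For fixed $k$, the $\Xi_{k,i}$ are i.i.d. given $(U,U')$. Given $U$ alone, the summands of $\Xi_{k,1}$ are independent, so $\Xi_{k,1}$ has the law of $D_{L-k}$. Fact 1(d), applied conditionally, and (3.2) give

$$\Big\|S\Big(T-\sum_n\bar m_n\Big)\Big\|_r\le C\sigma\sum_kJ_k^{-\kappa}\le C\sigma J^{-\kappa}. \tag{3.5}$$

*Step 4: The samples carry little information.* By data processing,

$$I(U_n';\zeta_{n,k,i}|U)\le I(Y_n;d'_{n-k}|U)\le I(cAd'_{n-k}+\xi\,;d'_{n-k}|U)\le\mathbf E\,\mathcal K(cAd_{n-k}).$$

The last step uses that mutual information is at most the average relative entropy with respect to any fixed law, here the law of $\xi$.

Regularity enters at this point. Since $2Kc\le1$, condition (2.1), convexity and Lemma 1(i) give

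$$\mathbf E\,\mathcal K(cAd_{n-k})\le2Kc\,\mathbf E\Lambda^*(Ad_{n-k}/2)\le4Kc\,\theta2^{n-k}.$$

Information is subadditive over conditionally independent outcomes. Using $J_k\le2J2^{k/2}$ and (3.1), we find

$$I(U_n';H_n'|U)\le8JKc\,\theta2^n\sum_{k\ge0}2^{-k/2}\le\theta2^n/8. \tag{3.6}$$

*Step 5: Conclusion.* The kernel that produces $H_n'$ depends only on $(U_{<n},U_n')$. Apply the same kernel to $(U_{<n},U_n)$, with fresh randomness, and call the outcome $H_n$. By (3.6), these $H_n$ satisfy the hypotheses of Lemma 1(ii).

Consider the filtration generated by $(U_{\le n},H_{\le n},U'_{\le n},H'_{\le n})$. With respect to it,

$$d_n-\mathbf E[d_n|U_{<n},H_n]\qquad\text{and}\qquad d_n'-\mathbf E[d_n'|U_{<n},H_n']$$

are tangent martingale difference sequences. The second one sums to $D-\mathbf E[D|U,H']$, because the pairs $(U_n',H_n')$ are independent given $U$. Since $T$ is a function of $H'$, Lemma 1(ii) and Fact 1(b) give

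$$\sigma/4\le C\big\|S\big(D-\mathbf E[D|U,H']\big)\big\|_r\le2C\|S(D-T)\|_r .$$

Together with (3.3)–(3.5), this shows

$$\sigma\le C\big(e/c+\sigma c^{1/3}+\sigma J^{-\kappa}\big).$$

Choose $J$ with $CJ^{-\kappa}\le1/4$. Then take $c=c_1/K$, where $c_1\le1/(224J)$ and $Cc_1^{1/3}\le1/4$. We obtain $e\ge c_1\sigma/(2CK)$. □

Propositions 1–3 combine to give the first main result.

**Theorem 1.** *Let $V$ and $X$ be UMD spaces, and let the noise be regular with constant $K$. Then for all $A$, all compact $S$, and all $R,\delta>0$,*

$$\frac cK\,R\,\Theta^{-1}(\delta/R)\ \le\ e(R,\delta)\ \le\ 4R\,\Theta^{-1}(\delta/R). \tag{3.7}$$

*The constant $c>0$ depends only on the UMD constants of $V$ and $X$.*

### 3.2. Necessity of the assumptions

From now on the noise satisfies the following condition.

**(N)** The $\xi_j$ are i.i.d. with variance one. Their density is bounded, even, and non-increasing on $[0,\infty)$.

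In finite-dimensional problems, unused coordinates of $Ax$ are set to zero.

*The noise: Locating a spike.* The next construction follows the pulse-position codes used for capacity per unit cost [21].

**Proposition 4.** *Suppose that (2.1) fails for some $K\ge1$. Then there is a sequence of problems with $V=\ell_2^N$, $X=\ell_4^N$ and $S$ the identity, along which*

$$\liminf\Theta^{-1}(1)\ge1/2\qquad\text{and}\qquad\limsup e\le K^{-1/2}.$$

*Proof.* In this proof $\mathcal K$ and $\Lambda^*$ refer to a single coordinate. There are $a>0$ and $\rho$ with

$$\Lambda^*(a)<\rho<\mathcal K(a/K).$$

Write the density as $e^{-h}$. By (N), $\mathbf Eh(\xi_1)$ is finite, and $\mathcal K(s)=\mathbf Eh(\xi_1+s)-\mathbf Eh(\xi_1)$. Both $h(s)$ and $\mathbf P(|\xi_1+s|>u)$ are non-decreasing in $|s|$. Hence so is $\mathcal K(s)$.

Let $N=\lceil e^{\rho k}\rceil$, and observe

$$y_{ij}=ax_i+\xi_{ij},\qquad i\le N,\quad j\le k.$$

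We let $k\to\infty$. Bars denote averages over $j$.

Let $i^*$ maximize $|\bar\xi_i|$, and let $z$ be the $i^*$-th unit vector multiplied by the sign of $\bar\xi_{i^*}$. By symmetry, $\mathbf E[\xi|z]=bAz$ with $b=a^{-1}\mathbf E\max_i|\bar\xi_i|$. Cramér's theorem [6, Section 2.2] states that $k^{-1}\log\mathbf P(\bar\xi_1\ge a)\to-\Lambda^*(a)$. Thus $N\,\mathbf P(\bar\xi_1\ge a)\to\infty$, so $\liminf b\ge1$. The first claim follows from (2.3).

For $a/K\le|s|\le a$ we have $\mathcal K(s)>\rho$. The variational formula for relative entropy gives a bounded Lipschitz function $\phi$ with $\mathbf Ee^{\phi(\xi_1)}=1$ and $\mathbf E\phi(\xi_1+s)>\rho$. By compactness there are finitely many such functions $\phi_1,\dots,\phi_M$, and some $\eta>0$, with

$$\max_l\mathbf E\phi_l(\xi_1+s)\ge\rho+3\eta\qquad\text{for }a/K\le|s|\le a .$$

Select the index $i$ if $\max_lk^{-1}\sum_j\phi_l(y_{ij})>\rho+2\eta$. Put $\hat x_i=\bar y_i/a$ for selected $i$, and $\hat x_i=0$ otherwise.

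Choose $\epsilon>0$ so that each $\phi_l$ changes by at most $\eta$ under shifts of size at most $a\epsilon$. By Markov's inequality, an index with $|x_i|\le\epsilon$ is selected with probability at most $Me^{-k(\rho+\eta)}=o(1/N)$. At most $\epsilon^{-2}$ indices have $|x_i|>\epsilon$. By Chebyshev's inequality, with probability tending to one uniformly in $x\in B$, the following statements hold:

– only indices with $|x_i|>\epsilon$ are selected;

– all indices with $|x_i|\ge1/K$ are selected;

– the error on the selected indices is $o(1)$.

On this event, $\|\hat x-x\|_{\ell_4}\le K^{-1/2}+o(1)$. Replace $\hat x$ by $0$ whenever $\|\hat x\|_{\ell_4}>3$. This keeps the error bounded off the event and proves the second claim. □

*The spaces: Observing a martingale transform.*

**Proposition 5.** *Assume $\mathbf E\xi_1^4<\infty$, and let $W$ be a Banach space which is not UMD. For every $\beta>0$ there is a problem in which $V=X$ is a finite-dimensional subspace of $L_4(0,1;W)$, and*

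$$\Theta^{-1}(1)\ge\tfrac12\beta\,\mathbf E|\xi_1|,\qquad e\le7 .$$

*Proof. Step 1: A Gaussian martingale.* By Fact 1 there is a martingale $\sum\varepsilon_nv_n(\varepsilon_{<n})$ whose $L_4$-norm grows by a factor larger than $\beta$ under some change of signs.

Let $\zeta$ be the final position of a random walk with $N(0,h^2)$ steps, stopped on leaving $(-1,1)$ or after $m$ steps. The expected exit time is $O(h^{-2})$, so the overshoot has fourth moment $O(h^2)$. Hence $\|\zeta-\operatorname{sign}\zeta\|_4\to0$ when first $m\to\infty$ and then $h\to0$.

Take $\varepsilon_n=\operatorname{sign}\zeta_n$ for independent copies $\zeta_n$. Replace the martingale by $\sum\zeta_nv_n(\varepsilon_{<n})$, and expand each $\zeta_n$ into its steps. After renumbering, a small perturbation and normalization, we have

$$\Big\|\sum_{n\le L}\gamma_nv_n(\gamma_{<n})\Big\|_4=1,\qquad\Big\|\sum_{n\le L}\epsilon_n\gamma_nv_n(\gamma_{<n})\Big\|_4\ge\beta. \tag{3.8}$$

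Here the $\gamma_n$ are i.i.d. standard normal and the $\epsilon_n$ are fixed signs. The $v_n$ are bounded Borel functions into a finite-dimensional subspace $W_0$, and none of them vanishes almost everywhere.

*Step 2: The problem.* Integers $N_1,\dots,N_L$ will be chosen below. A node of level $n\le L$ is a tuple $u=(u_1,\dots,u_{n-1})$ of unit vectors $u_i\in\{\pm N_i^{-1/2}\}^{N_i}$. The nodes form a tree. The unknown $x$ has a block $x_u\in\mathbb R^{N_n}$ at each node of level $n$, and

$$(Ax)_u:=\sqrt{N_n}\,x_u .$$

To define the norm, take independent standard Gaussian vectors $g_u\in\mathbb R^{N_n}$ on the probability space $(0,1)$. They are unrelated to the noise. Put

$$\Gamma x:=\sum_u\langle x_u,g_u\rangle\,v_n\big(\langle u_1,g_{u_{<1}}\rangle,\dots,\langle u_{n-1},g_{u_{<n-1}}\rangle\big),\qquad\|x\|:=\|\Gamma x\|_4,$$

where $n$ is the level of $u$. Let $S$ multiply the blocks of level $n$ by $\epsilon_n$.

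Distinct summands of $\Gamma x$ are uncorrelated, and the sum over each level is Gaussian given the preceding levels. Hence there is $M$, independent of the $N_n$, with

$$|x|^2\le M\|x\|^2,\qquad\|\Gamma x\|_6\le M|x|. \tag{3.9}$$

Follow the noise down the tree by setting $u_n:=N_n^{-1/2}\operatorname{sign}(\xi_{u_{<n}})$, coordinatewise, for $n\le L$. Let $z$ have the block $u_n$ at the node $u_{<n}$, and zeros elsewhere. Then $\mathbf E[\xi|z]=\mathbf E|\xi_1|\,Az$. By (3.8), $\|z\|=1$ and $\|Sz\|\ge\beta$. The bound on $\Theta^{-1}(1)$ follows from (2.3).

*Step 3: What need not be estimated.* Fix $x\in B$, and let $\mathcal E_u$ be the sum of $|x_{u'}|^2$ over $u$ and its descendants $u'$. Let $\mathcal T$ be a set of nodes that contains the ancestors of its members. Suppose that $\mathcal E_u\le3\eta$ for each minimal node $u$ outside $\mathcal T$.

For $u\in\mathcal T$ let $P_u$ be the orthogonal projection onto the span of those $u_n$ with $(u,u_n)\in\mathcal T$. Write $x=x^1+x^2+x^3$. Here $x^1$ and $x^2$ have the blocks $P_ux_u$ and $x_u-P_ux_u$ on $\mathcal T$, and $x^3$ is the part of $x$ outside $\mathcal T$. Then

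$$\Gamma x^1=\mathbf E[\Gamma x\,|\,P_ug_u,\ u\in\mathcal T],\qquad\Gamma(x^1+x^2)=\mathbf E[\Gamma x\,|\,g_u,\ u\in\mathcal T].$$

So $\|x^2\|\le2$ and $\|x^3\|\le2$.

Changing the signs of the vectors $g_u-P_ug_u$ preserves the joint law of the $g_u$. It also leaves the factors $v_n$ in $\Gamma x^2$ unchanged. Therefore $\|Sx^2\|=\|x^2\|\le2$.

Now condition on $(g_u)_{u\in\mathcal T}$. Both $\Gamma x^3$ and $\Gamma Sx^3$ become sums of independent centered terms, one for the subtree of each minimal $u\notin\mathcal T$. Corresponding terms have the same covariance, and their third absolute moments are $O(\mathcal E_u^{3/2})$. Moreover, $\sum\mathcal E_u^{3/2}\le M\sqrt{3\eta}$. Lindeberg's replacement argument gives

$$|\mathbf E\phi(\Gamma x^3)-\mathbf E\phi(\Gamma Sx^3)|\le C_\phi\sqrt\eta,\qquad\phi\in C_c^\infty(W_0).$$

The sixth moments are bounded by (3.9), so we may approximate $w\mapsto\|w\|^4$ by such $\phi$. We can thus fix $\eta>0$, independent of $x$, $\mathcal T$ and the $N_n$, such that $\|Sx^3\|\le3$. With this choice,

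$$\|S(x-x^1)\|\le5. \tag{3.10}$$

*Step 4: The estimator.* At a node of level $n$, the statistic $|y_u|^2/N_n-1$ estimates $|x_u|^2$ with mean absolute error $O(N_n^{-1/2})$, uniformly on $B$. The number of nodes of level $n$ depends only on $N_1,\dots,N_{n-1}$. Choose the $N_n$ successively large. Summing over subtrees then gives estimates with $\max_u|\hat{\mathcal E}_u-\mathcal E_u|\le\eta$, with probability as close to one as we wish.

Let $\mathcal T$ consist of the nodes $u$ such that $\hat{\mathcal E}>2\eta$ at $u$ and at all its ancestors. Put $\hat x_u:=P_uy_u/\sqrt{N_n}$ on $\mathcal T$, and $\hat x_u:=0$ elsewhere.

On the event just described, Step 3 applies to $\mathcal T$. Also, $\mathcal T$ lies in the non-random set $\mathcal T_x:=\{u:\mathcal E_u>\eta\}$, which has at most $LM/\eta$ elements. Let $P_u^x$ be the projections belonging to $\mathcal T_x$. On that event,

$$|\hat x-x^1|^2\le N_1^{-1}\sum_{u\in\mathcal T_x}|P_u^x\xi_u|^2 .$$

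The right side has mean at most $LM/(\eta N_1)$. By (3.9) and (3.10), we can therefore make $\|S\hat x-Sx\|\le6$ with probability arbitrarily close to one, uniformly on $B$.

Finally, $\|Sx\|\le M^{3/2}$ on $B$. Replace $S\hat x$ by $0$ whenever its norm exceeds $M^{3/2}+6$. The error is then bounded independently of the $N_n$, and $e\le7$ follows. □

**Theorem 2.** *Let the noise satisfy (N), and let $W\ne\{0\}$ be a Banach space. The following are equivalent.*

*(a) There is $c>0$ such that $e(R,\delta)\ge cR\,\Theta^{-1}(\delta/R)$ for all problems in which $V$ and $X$ are finite-dimensional subspaces of $L_4(0,1;W)$.*

*(b) The noise is regular and $W$ is UMD.*

*Proof.* If (b) holds, then $L_4(0,1;W)$ is UMD, and Theorem 1 gives (a).

Assume (a). The space $L_4(0,1;W)$ contains $\ell_2^N$ and $\ell_4^N$ isometrically. By Proposition 4, condition (2.1) holds for every $K>\max(1,4/c^2)$. In particular $\Lambda^*\not\equiv0$, so $\xi_1$ has an exponential moment. Proposition 5 now applies and shows that $W$ is UMD. □

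**Remark 1.** Theorem 2 concerns validity for all operators with one constant. A particular problem may obey the formula although (b) fails.

## 4. Examples

**Example 1 (noise laws).** Let the $\xi_j$ be i.i.d. with density proportional to $e^{-|t|^\gamma}$, where $\gamma\ge1$. For one coordinate,

$$\mathcal K(s)=\mathbf E|\xi_1+s|^\gamma-\mathbf E|\xi_1|^\gamma .$$

This even function has a locally bounded second derivative. It is therefore $O(s^2)$ for $|s|\le1$, and it is $O(|s|^\gamma)$ for $|s|>1$.

Since $\Lambda(w)=O(w^2)$ near $0$, we have $\Lambda^*(s)\ge c\min(s^2,|s|)$. For $\gamma>1$, Young's inequality also gives $\Lambda^*(s)\ge c|s|^\gamma-C$. Hence $\mathcal K(s)\le K\Lambda^*(s)\le\Lambda^*(Ks)$ for some $K$. All these laws, including the Laplace law, are regular.

Student noise is not regular, because $\Lambda^*\equiv0$. Uniform noise is not regular either: $\mathcal K=\infty$ away from $0$, while $\Lambda^*$ is finite near $0$.

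**Example 2 (variable Hilbert scales).** Take $V=X_\varphi$ as in [13], and let the noise coordinates in the singular basis be i.i.d. with variance one. Put

$$a(t):=\Big(\sum_{\varphi(s_k)>t}1/s_k\Big)^{1/2}.$$

The seminorm $p(y)=(\sum_{\varphi(s_k)>t}y_k^2/s_k)^{1/2}$ is admissible in (2.2), so $\alpha(t)\le a(t)$.

Conversely, every admissible $p$ satisfies $p(Ax)\ge\|x\|_X/2$ on the span of the singular vectors with $\varphi(s_k)>2t$. Conditioning on the corresponding noise coordinates gives $\alpha(t)\ge a(2t)/2$.

For regular noise, Theorem 1 therefore yields

$$e(R,\delta)\asymp R\inf\{t:\delta a(t)\le Rt\}=\min_{n\ge0}\max\Big\{R\varphi(s_{n+1}),\ \delta\Big(\sum_{k\le n}1/s_k\Big)^{1/2}\Big\}.$$

If $\varphi$ is continuous and strictly increasing and $\delta/R\le\Theta_0(s_1)$, this equals $R\varphi(\Theta_0^{-1}(\delta/R))$. So (1.2) holds without growth conditions. The Gaussian case is the result of [3], where the constants are explicit.

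**Example 3 (dependence on the noise).** Let $(Ax)_j=j^{-a}x_j$ and $\|x\|_V^2=\sum j^{2\mu}x_j^2$ with $a,\mu>0$, and take the exponential power noise of Example 1. For $X=\ell_2$, Example 2 gives $\alpha(t)\asymp t^{-(a+1/2)/\mu}$ as $t\to0$, for every $\gamma$.

Now let $X=\ell_q$ with $q<\infty$ and $a(q-2)\ge2\mu$. With $p(y)=n^a\max_{j\le n}|y_j|$ we have

$$\sum_{j\le n}|x_j|^q\le\big(n^{-\mu}\|x\|_V\big)^2p(Ax)^{q-2}.$$

The remaining coordinates have norm at most $n^{-\mu}\|x\|_V$. Hence $\alpha(2n^{-\mu})\le Cn^a\log^{1/\gamma}n$ for $n\ge2$.

For the reverse bound, let $j^*$ maximize $|\xi_j|$ over $n<j\le2n$. Apply (2.3) to the vector whose only non-zero entry is $\operatorname{sign}(\xi_{j^*})(j^*)^a(2n)^{-a-\mu}$, at position $j^*$. This gives $\alpha(cn^{-\mu})\ge cn^a\log^{1/\gamma}n$. Consequently, as $t\to0$ and $\delta\to0$,

$$\alpha(t)\asymp t^{-a/\mu}\log^{1/\gamma}(1/t),\qquad e(R,\delta)\asymp R\Big(\frac\delta R\log^{1/\gamma}\frac R\delta\Big)^{\mu/(\mu+a)} .$$

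Thus white noises with the same covariance can have different degrees of ill–posedness, and the minimax error follows the degree.

## 5. Conclusion

The description of the minimax error by a degree of ill–posedness needs neither a singular value decomposition nor Gaussian noise. It rests on one property of the noise, inequality (2.1), and one property of the norms, UMD. Under (N), Theorem 2 shows that a statement for all operators requires both. We have not optimized the constants in (3.7), nor have we addressed the cost of computing a nearly optimal seminorm.
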